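\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,booktabs}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cB}{\mathcal{B}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newdefinition{remark}{Remark}
\newproof{proof}{Proof}

\begin{document}

\begin{frontmatter}

\title{Pure Exploration with a Given Set of Arms:\\
The Optimal Exponent up to a Two--Armed Term}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study stochastic bandit problems in which the set of the $K$ reward distributions is given, has a unique best element, and is assigned to the arms in an unknown order. Let $\Gamma$ be the best exponential rate at which the simple regret can decrease on all orderings as the number of rounds grows. For Bernoulli parameters bounded away from $0$ and $1$, this rate was known up to a factor of order $\ln K$. For arbitrary distributions over $[0,1]$, we define a complexity $H$ by a minimization over doubly stochastic matrices and prove that $H/2 \leq 1/\Gamma \leq 3H$ and $|1/\Gamma - H| \leq 4/\Delta^2$, where $\Delta$ is the minimal gap. This determines $\Gamma$ to first order when $H\Delta^2$ is large. The upper bounds come from anytime forecasters that know the set and also have bounded cumulative regret on it. For many densely spaced Bernoulli arms with parameters bounded away from $0$ and $1$, the complexity is the Lai--Robbins sum. For finitely many distributions with a common finite support, the suboptimal ones being repeated many times, it is given by an integer program whose linear relaxation is that sum. Every order of magnitude between the classical complexities $H_2$ and $H_1$ occurs, and outside the Bernoulli family $\Gamma$ can stay bounded away from zero as $K$ grows.
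\end{abstract}

\end{frontmatter}

\section{Introduction}

In the pure exploration problem, a forecaster samples $K$ arms during $n$ rounds and then recommends one of them. Its simple regret is the gap between the best mean and the mean of the recommended arm. Bubeck, Munos and Stoltz \cite{BMS11} showed that this regret can decrease exponentially fast in $n$ and, for Bernoulli rewards, no faster. They also showed that a forecaster with logarithmic cumulative regret on all Bernoulli problems only gets a polynomial decrease.

Their lower bounds are stated for \emph{sets} of distributions: whatever the forecaster, some ordering of the set is hard for it. Some device of this kind is needed, since a forecaster may guess the best arm of one particular ordering. The formulation attaches to each set a number that does not refer to any class of algorithms or to any neighboring problem, namely the best exponent $\Gamma$ that can be guaranteed over all orderings. It is the best constant in a distribution-dependent lower bound valid for all forecasters. Our aim is to compute it.

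\medskip
The closest earlier result is due to Audibert, Bubeck and Munos \cite{ABM10}. Write $\Delta = \Delta_2 \leq \ldots \leq \Delta_K$ for the gaps of the suboptimal arms and
\[
H_1 = \frac{1}{\Delta^2} + \sum_{q \geq 2} \frac{1}{\Delta_q^2}~, \qquad
H_2 = \max_{q \geq 2} \frac{q}{\Delta_q^2}~.
\]
For Bernoulli parameters bounded away from $0$ and $1$, their bounds place $1/\Gamma$ between constant multiples of $H_2$ and $H_1$. These two quantities may differ by a factor of order $\ln K$. Carpentier and Locatelli \cite{CL16} proved lower bounds in terms of $H_1$, but for the worst member of a family of different sets.

Later work on fixed budgets has mostly asked what one forecaster can do on all problems at once; see \cite{KCG16,Qin22,Deg23,Gol26}. In that setting, Komiyama, Tsuchiya and Honda \cite{KTH22} express minimax exponents as limits of multi-stage games, and Komiyama, Jang and Honda \cite{KJH25} attain them within a constant factor.

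Known parameters in unknown order go back to \cite{BKS68}, and averaging over orderings is used with random stopping times in \cite{SJR17}. Our problem is also a case of active hypothesis testing with a fixed sample size. There the exponent is known for two hypotheses \cite{Hay09}, while the general bounds of \cite{NAV13} for more hypotheses do not match.

\subsection*{Contents and structure of the paper}

Throughout, the best distribution is unique, and exponents are computed as $n \to \infty$ with the set held fixed. Section~\ref{sec:setup} defines a complexity $H$ and states the main result: for all distributions over $[0,1]$, the quantities $1/\Gamma$ and $H$ differ by at most the order of the complexity of a two-armed problem, whatever the value of $K$.

The lower bound on the simple regret is proved in Section~\ref{sec:lower} and the upper bound in Section~\ref{sec:upper}. The forecaster knows the set and has bounded cumulative regret on it. At the price of another two-armed term, and given the horizon, it can be made consistent on all problems.

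Section~\ref{sec:comparison} evaluates $H$. A forecaster that knows the set can \emph{count}: if one arm too many looks bad, then a good arm is hiding among them. Counting brings nothing, to first order, when Bernoulli parameters are densely spaced. It can save a factor $\ln K$ when they are clustered, and a factor $K$ for more general distributions.

\section{Problem setup, notation, main result}
\label{sec:setup}

We fix $K \geq 2$ distributions $\nu_1,\ldots,\nu_K$ over $[0,1]$ with means $\mu_1 > \mu_2 \geq \ldots \geq \mu_K$. Suboptimal distributions may be repeated. Their indexes $q$ are called \emph{types}, and we set $\Delta_q = \mu_1 - \mu_q$ and $\Delta = \Delta_2$. An unknown permutation $\sigma$ gives type $\sigma(i)$ to arm $i$.

At round $t$ the forecaster pulls an arm $I_t$, observes a fresh reward $Y_t$ with distribution $\nu_{\sigma(I_t)}$, and recommends an arm $J_t$. It may be randomized. Its simple and cumulative regrets are
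\[
r_n = \Delta_{\sigma(J_n)} \qquad \mbox{and} \qquad R_n = \sum_{t=1}^n \Delta_{\sigma(I_t)}~.
\]
The optimal exponent of the set is
\[
\Gamma = \liminf_{n \to \infty} \ -\frac{1}{n} \ln \Bigl( \inf \, \max_\sigma \, \E_\sigma r_n \Bigr)~,
\]
where the infimum is over all forecasters, which may depend on the set and on $n$. All our bounds also hold with a superior limit in this definition.

\medskip
Let $f_q : [0,1] \to [0,1]$ be a density of $\nu_q$ with respect to $\nu_1 + \ldots + \nu_K$. All integrals are taken against this measure. The \emph{dispersion} of a probability vector $p$ over the types is
\[
D(p) = -\ln \int \prod_{q=1}^K f_q^{\,p_q} \ \in [0,\infty]~,
\]
with the convention $0^0 = 1$. If $\delta_q$ is the unit mass on type $q$, then $B_{q,q'} = D\bigl( (\delta_q+\delta_{q'})/2 \bigr)$ is the Bhattacharyya distance between $\nu_q$ and $\nu_{q'}$. We put
\[
B = \min_{q \geq 2} B_{1,q}
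\]
and assume $B < \infty$. (Otherwise one pull of each arm reveals the best one.)

A \emph{blurring} is a doubly stochastic $K \times K$ matrix $P$ such that $P_{i,1} \leq 1/2$ for all $i$. Its row $P_i$ should be read as a belief about the type of arm $i$, so that no arm is believed to be the best one with probability more than $1/2$. We denote by $\cB$ the compact set of blurrings and define
\begin{equation}
\label{eq:H}
V = \min_{P \in \cB} \ \max_{i=1,\ldots,K} D(P_i)~, \qquad H = \frac{1}{V}~.
\end{equation}

\begin{theorem}[Main result]
\label{th:main}
For every set of distributions over $[0,1]$ with a unique best element and $B < \infty$,
\[
H - \frac{1}{2B} \ \leq \ \frac{1}{\Gamma} \ \leq \ \max \left\{ H + \frac{1}{B}, \ \frac{3}{B} \right\}.
\]
In particular,
\[
\frac{H}{2} \leq \frac{1}{\Gamma} \leq 3H
\qquad \mbox{and} \qquad
\left| \frac{1}{\Gamma} - H \right| \leq \frac{2}{B} \leq \frac{4}{\Delta^2}~.
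\]
\end{theorem}

For $K=2$ one has $H = 1/B$, which is why we call the error a two-armed term. The first display follows from Theorems~\ref{th:lower} and~\ref{th:upper} below. The second one then follows from the inequalities $H \geq 1/B$ and $B \geq \Delta^2/2$, which are part of the next lemma. Its elementary proof is in the appendix.

\begin{lemma}
\label{lm:D}
The function $D$ is concave and the minimum in~(\ref{eq:H}) is attained. Moreover, for all probability vectors $p$:
\begin{itemize}
\item[(a)] $D(p) = \min_x \sum_q p_q \, \KL(x,\nu_q)$, where $x$ ranges over the distributions on $[0,1]$ and $0 \cdot \infty = 0$.
\item[(b)] $D(p) \geq 2 \, \Var(p)$, where $\Var(p)$ is the variance of $\mu_q$ when $q$ is drawn from $p$. Hence $B \geq \Delta^2/2$.
\item[(c)] $D(p) \geq 2B \min\{p_1, 1-p_1\}$. In addition, $2B/K \leq V \leq B$.
\item[(d)] If $B_{q,q'} \geq b$ for all $q \ne q'$, then $D(p) \geq b \, \min \bigl\{ 1, \, 2(1-\max_q p_q) \bigr\}$.
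\end{itemize}
\end{lemma}

\section{The easier the best arm is to blur, the larger the simple regret}
\label{sec:lower}

\begin{theorem}[Distribution-dependent lower bound]
\label{th:lower}
For every forecaster and every $n \geq 1$,
\[
\frac{1}{\Delta} \, \max_\sigma \, \E_\sigma r_n \ \geq \ \frac{1}{4} \exp \left( - \frac{n}{H - 1/(2B)} \right).
\]
\end{theorem}

\begin{proof}
The idea is to let each arm produce rewards that are a compromise between its possible types under a blurring. Such rewards do not reveal the ordering, and they cost at most $V$ units of log-likelihood per round. The compromise is the geometric mean familiar from channel coding at low rates~\cite{SGB67}.

\medskip
\textbf{Step 1} builds a prior and a reference problem. Let $P$ attain the minimum in~(\ref{eq:H}) and let $\theta = V/(2B) \leq 1/2$. By Lemma~\ref{lm:D}(c), $P_{i,1} \leq \theta$ for all $i$. By the Birkhoff--von Neumann theorem, there is a distribution $\pi$ over permutations with $\pi\{\sigma(i) = q\} = P_{i,q}$. By Lemma~\ref{lm:D}(a), there are distributions $x_i$ such that
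\[
\sum_q P_{i,q} \, \KL(x_i,\nu_q) = D(P_i) \leq V~.
\]
We write $\P_x$ for the law of $(I_1,Y_1,\ldots,I_n,Y_n,J_n)$ when each arm $i$ has distribution $x_i$, and $\P_\sigma$ for its law under the ordering $\sigma$.

\medskip
\textbf{Step 2} compares two joint laws. Under both, $\sigma$ is drawn from $\pi$. Under $\mathbb{Q}$ the history is drawn independently from $\P_x$, and under $\mathbb{Q}'$ it is drawn from $\P_\sigma$. If $T_i(n)$ is the number of pulls of arm $i$, the chain rule gives
\[
\KL(\mathbb{Q},\mathbb{Q}') = \sum_i \E_x \bigl[ T_i(n) \bigr] \sum_q P_{i,q} \, \KL(x_i,\nu_q) \leq nV~.
\]

\medskip
\textbf{Step 3} considers the event $A = \{ \sigma(J_n) \ne 1 \}$. By independence, $\mathbb{Q}(A) = 1 - \E_x [ P_{J_n,1} ] \geq 1-\theta$. The data-processing inequality yields
\[
\mathbb{Q}(A) \, \ln \frac{1}{\mathbb{Q}'(A)} \leq nV + \ln 2~,
\qquad \mbox{so that} \qquad
\mathbb{Q}'(A) \geq \frac14 \, e^{-nV/(1-\theta)}~.
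\]
Finally, $(1-\theta)/V = H - 1/(2B)$ and $\max_\sigma \E_\sigma r_n \geq \Delta \, \mathbb{Q}'(A)$. \qed
\end{proof}

\begin{remark}
The exponent in Theorem~\ref{th:lower} is attained for every $K$ by some sets. Let $\nu_1$ be Bernoulli with parameter $1-e^{-u}$ and let all other rewards be null. Then $D(p) = u \, p_1$ when $p_1 < 1$, so that $H = K/u$ and $B = u/2$. Pull $K-1$ arms in turn, and recommend the remaining arm unless a positive reward was seen. This achieves the exponent $u/(K-1)$, as allowed by the theorem.
\end{remark}

\section{Upper bounds on the simple regret}
\label{sec:upper}

\subsection{A forecaster based on matrix scaling}

For $\eta \in (0,1]$ and a probability vector $p$, consider the power mean
\[
M_\eta(p) = \Bigl( \sum_q p_q \, f_q^{\,\eta} \Bigr)^{1/\eta}~.
\]
It decreases pointwise to $\prod_q f_q^{\,p_q}$ as $\eta$ decreases to $0$, and $\int M_\eta(p) \leq \int M_1(p) = 1$. The quantity $-\ln \int M_\eta(p)$ is Gallager's function \cite{Gal65}.

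The forecaster of Figure~\ref{fig:forecaster} maintains a doubly stochastic matrix. It tests a candidate for the best arm when it has one, and otherwise it pulls the arm with the most dispersed row. The update is the one used by Helmbold and Warmuth \cite{HW09} to learn permutations; the projection amounts to rescaling rows and columns. Paying for informative pulls with the guarantee of an online estimator is also the principle behind~\cite{FKQR21}.

\begin{figure}[t]
\noindent\fbox{\begin{minipage}{0.96\textwidth}\small
\emph{Parameters:} the set $\{\nu_1,\ldots,\nu_K\}$ and $\eta \in (0,1]$. All entries of $P^0$ equal $1/K$.

\medskip
For each round $t = 1,2,\ldots,$
\begin{itemize}
\item[(1)] if some arm $i$ has $P^{t-1}_{i,1} > 1/2$, pull it (a \emph{test} round); otherwise, pull an arm $i$ minimizing $\int M_\eta\bigl(P^{t-1}_i\bigr)$ (a \emph{search} round);
\item[(2)] form $Q^t$ from $P^{t-1}$ by multiplying each entry $(I_t,q)$ by $f_q(Y_t)^\eta$ and normalizing row $I_t$;
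\item[(3)] let $P^t$ be the doubly stochastic matrix $P$ minimizing $\sum_{i,q} P_{i,q} \ln \bigl( P_{i,q}/Q^t_{i,q} \bigr)$;
\item[(4)] recommend an arm pulled most often in test rounds.
\end{itemize}
Ties are broken by smallest index. If the normalization in (2) is impossible or the minimum in (3) is infinite, let $P^t = P^{t-1}$.
\end{minipage}}
\caption{\label{fig:forecaster} The forecaster Scale$(\eta)$.}
\end{figure}

\begin{theorem}[Distribution-dependent; Scale$(\eta)$]
\label{th:upper}
Let $c > 0$ satisfy
\[
c \, \max \bigl\{ H + 1/B, \ 3/B \bigr\} < 1~.
\]
For all $\eta$ small enough, depending on the set and on $c$, the forecaster Scale$(\eta)$ ensures that for all orderings $\sigma$ and all $n \geq 1$,
\[
\E_\sigma r_n \leq K^{K/\eta} \, e^{-cn}
\qquad \mbox{and} \qquad
\E_\sigma R_n \leq \frac{K \ln K}{\eta \, c}~.
\]
\end{theorem}

\begin{proof}
We exhibit a potential that is at least $1$ and contracts in expectation at every round, except when the best arm is being tested.

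\medskip
\textbf{Step 1} chooses $\eta$. By the assumption on $c$, there is $\gamma$ with $c/B < \gamma < 1/3$ and $cH < 1-\gamma$. Let $s = 1-\gamma$. We claim that for all $\eta$ small enough,
\begin{align}
\label{eq:search}
\min_i \Bigl( \int M_\eta(P_i) \Bigr)^{s} & \leq e^{-c} && \mbox{for all } P \in \cB~, \\
\label{eq:test}
\int M_\eta(p)^s \, f_q^{\,\gamma} & \leq e^{-2c} && \mbox{for all } q \geq 2 \mbox{ and all $p$ with } p_1 \geq 1/2~.
\end{align}
By dominated convergence, the left-hand sides are continuous in $P$ and $p$, and they decrease as $\eta$ decreases to $0$. The limit in~(\ref{eq:search}) is at most $e^{-sV} < e^{-c}$. The limit in~(\ref{eq:test}) is $e^{-D(p')}$, where $p' = sp + \gamma \delta_q$. Since $\gamma \leq s/2 \leq p'_1 \leq 1-\gamma$, Lemma~\ref{lm:D}(c) gives $D(p') \geq 2B\gamma > 2c$.

In each case, the sets where the left-hand side is at least the right-hand side are therefore compact, nested, and have an empty intersection. They are thus empty for small $\eta$, which proves the claim.

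\medskip
\textbf{Step 2} studies the potential. Fix $\sigma$ and let
\[
\Phi_t = - \sum_i \ln P^t_{i,\sigma(i)} \geq 0~, \qquad \Phi_0 = K \ln K~.
\]
We use the Pythagorean inequality \cite{Csi75}: if $P^*$ minimizes $\KL(\,\cdot\,,Q)$ over a closed convex set of probability vectors, with a finite minimum, then $\KL(P,P^*) \leq \KL(P,Q)$ for all $P$ in this set. We apply it to matrices divided by $K$, taking for $P$ the matrix of $\sigma$. It gives $\Phi_t \leq - \sum_i \ln Q^t_{i,\sigma(i)}$.

Write $p = P^{t-1}_{I_t}$ and $q = \sigma(I_t)$. As $f_q(Y_t) > 0$ almost surely, an induction shows that the updates are well defined, that $\Phi_t$ is finite, and that
\[
\Phi_t \leq \Phi_{t-1} + \eta \ln \frac{M_\eta(p)(Y_t)}{f_q(Y_t)}~.
\]
Hence $Z_t = \exp(s \Phi_t/\eta)$ satisfies
\begin{equation}
\label{eq:Z}
\E_\sigma \bigl[ Z_t \mid Y_1,\ldots,Y_{t-1} \bigr] \leq Z_{t-1} \int M_\eta(p)^s \, f_q^{\,\gamma}~.
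\end{equation}

\medskip
\textbf{Step 3} counts the rounds. By H\"older's inequality, the integral in~(\ref{eq:Z}) is at most $\bigl( \int M_\eta(p) \bigr)^s \leq 1$. In a search round, $P^{t-1}$ is a blurring and the integral is at most $e^{-c}$ by~(\ref{eq:search}). In a test of a suboptimal arm, it is at most $e^{-2c}$ by~(\ref{eq:test}).

Let $S_n$ and $W_n$ be the numbers of rounds of these two kinds up to time $n$. Then $Z_n \, e^{c(S_n + 2W_n)}$ is a supermartingale, and since $Z_n \geq 1$,
\begin{equation}
\label{eq:moment}
\E_\sigma \bigl[ e^{c(S_n + 2W_n)} \bigr] \leq Z_0 \leq K^{K/\eta}~.
\end{equation}
The best arm is tested $n - S_n - W_n$ times. If it is not recommended, this number is at most $W_n$, that is, $S_n + 2W_n \geq n$. Markov's inequality then gives the first bound. The second one follows from $R_n \leq S_n + W_n$ and Jensen's inequality in~(\ref{eq:moment}). \qed
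\end{proof}

\begin{remark}
Bounded cumulative regret is known to be possible given enough information on the means; see, e.g., \cite{BPR13}. Theorem~\ref{th:upper} shows that requiring it increases $1/\Gamma$ by at most a two-armed term. This is compatible with the trade-off of \cite[Theorem~1]{BMS11}, which assumes a bound on the cumulative regret for \emph{all} Bernoulli problems.
\end{remark}

\subsection{Forecasters that are consistent on all problems}

The forecaster Scale$(\eta)$ comes with no guarantee outside its set. One may thus wonder whether $H$ is relevant to general-purpose forecasters. Call a forecaster \emph{symmetric} if its simple regret has the same law for all orderings. Call it \emph{consistent} if $\E r_n \to 0$ for all $K$--tuples of distributions over $[0,1]$. It may know the horizon $n$.

\begin{corollary}[Symmetric consistent forecasters]
\label{cor:consistent}
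Let $\Gamma'$ be the supremum of the exponents achieved on the given set by symmetric consistent forecasters. Then
\[
H - \frac{1}{2B} \ \leq \ \frac{1}{\Gamma'} \ \leq \ H + \frac{2}{B} + \frac{2}{\Delta^2}~.
\]
\end{corollary}

\begin{proof}
The first inequality is Theorem~\ref{th:lower}. For the second one, let $c' > 0$ satisfy $c'(H + 2/B + 2/\Delta^2) < 1$. Choose $c$ as in Theorem~\ref{th:upper} with $c'/c + 2c'/\Delta^2 < 1$.

Relabel the arms uniformly at random. Run Scale$(\eta)$ during $\lceil nc'/c \rceil$ rounds to get a first candidate. Set aside $2m$ rounds, where $m = \lceil nc'/\Delta^2 \rceil$. Spend the remaining rounds, a positive fraction of $n$, on uniform sampling, and take the empirical best arm as a second candidate. Finally, pull each candidate $m$ times and recommend the one with the larger average over these pulls.

On the given set, Theorem~\ref{th:upper} and Hoeffding's inequality bound the probability of error by $K^{K/\eta} e^{-c'n} + e^{-m\Delta^2} = O(e^{-c'n})$. On any other problem, with probability tending to $1$, the second candidate is optimal and the final comparison retains an optimal arm. \qed
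\end{proof}

\section{Comparison with the classical complexities}
\label{sec:comparison}

We compare $H$ with $H_1$, with $H_2$, and with the sum
\[
L = \sum_{q \geq 2} \frac{1}{\KL(\nu_q,\nu_1)}~.
\]
For Bernoulli rewards, $L \ln n$ is the number of suboptimal pulls in the lower bound of Lai and Robbins \cite{LR85}. Table~\ref{tab:results} summarizes the section.

\begin{table}[h]
\centering\small
\begin{tabular}{lll}
\toprule
Set of distributions & $1/\Gamma$ & \\
\midrule
Bernoulli, densely spaced & $\sim L$ & (Cor.~\ref{cor:dense}) \\
Bernoulli, partly clustered & any order from $H_2$ to $H_1$ & (Cor.~\ref{cor:between}) \\
A few distributions, repeated & an integer program & (Th.~\ref{th:flow}) \\
A grid of dimension $d$ & $\asymp K^{\min\{1,\,2/d\}}$ & (Cor.~\ref{cor:grid}) \\
\bottomrule
\end{tabular}
\caption{\label{tab:results} The optimal exponent for some sets with many arms. The precise assumptions are in the statements.}
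\end{table}

\subsection{Three bounds on the complexity}

We start with a blurring that slides each type of a chain towards its neighbor.

\begin{proposition}[Chains]
\label{prop:chain}
Let $q_1,\ldots,q_\ell$ be distinct suboptimal types and let $\Lambda = \sum_{j=1}^\ell 1/\KL(\nu_{q_j},\nu_1)$. Then
\[
V \leq \frac{1}{\Lambda} + \max_{2 \leq j \leq \ell} \KL \bigl( \nu_{q_j}, \nu_{q_{j-1}} \bigr)~,
\]
where an empty maximum equals $0$.
\end{proposition}

\begin{proof}
We may assume $\Lambda > 0$. The weights $w_j = 1/\bigl( \Lambda \, \KL(\nu_{q_j},\nu_1) \bigr)$ sum to $1$. Lemma~\ref{lm:D}(a) gives $\KL(\nu_q,\nu_1) \geq 2B$ for $q \geq 2$. So if some $w_j$ exceeds $1/2$, then $V \leq B < 1/\Lambda$ and we are done.

Otherwise, let $s_j = w_1 + \ldots + w_j$, with $s_0 = 0$, and take the rows
\[
w_j \, \delta_1 + s_{j-1} \, \delta_{q_{j-1}} + (1-s_j) \, \delta_{q_j}~, \qquad j = 1,\ldots,\ell~.
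\]
Add the row $\delta_{q_\ell}$ and one row $\delta_q$ for each suboptimal type outside the chain. These $K$ rows form a blurring. We conclude by Lemma~\ref{lm:D}(a), with $x = \nu_{q_j}$ for the $j$--th row. \qed
\end{proof}

The next bound involves $d_q(\theta) = D\bigl( \theta \delta_1 + (1-\theta)\delta_q \bigr)/\theta$, which is the R\'enyi divergence of order $1-\theta$ of $\nu_q$ with respect to $\nu_1$.

\begin{proposition}[R\'enyi divergences]
\label{prop:renyi}
For all $\theta \in (0,1/2]$,
\[
H \leq \max \left\{ \frac{1}{1-\theta} \sum_{q \geq 2} \frac{1}{d_q(\theta)}, \ \ \frac{1}{2B\theta} \right\}.
\]
\end{proposition}

\begin{proof}
By concavity, $d_q$ is nonincreasing, so that $d_q(\theta) \geq 2B$. Suppose that the bound fails. Then $V < 2B\theta$, and we can choose numbers $t_q \in \bigl( V/d_q(\theta), \, \theta \bigr]$ with $\sum_{q \geq 2} t_q < 1-\theta$. In particular, $\sum_{q \geq 2} t_q/(1-t_q) < 1$.

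The columns of an optimal blurring sum to $1$, so one of its rows $p$ satisfies
\[
\sum_{q \geq 2} p_q \, \frac{t_q}{1-t_q} \ < \ p_1 \ \leq \ \sum_{q \geq 2} p_q \, \frac{\theta}{1-\theta}~.
\]
The second inequality holds for all rows, since $p_1 \leq V/(2B) < \theta$. We increase the $t_q$ within $(0,\theta]$ until the first inequality becomes an equality. Then $p$ is the convex combination of the vectors $t_q \delta_1 + (1-t_q)\delta_q$ with weights $p_q/(1-t_q)$. By concavity, $D(p) \geq \min_q t_q \, d_q(\theta) > V$, a contradiction. \qed
\end{proof}

The third bound is where counting enters. Let
\[
H_\flat = \max_{2 \leq k \leq K} \ \ \min_{\mu_k < \lambda < \mu_1} \ \sum_{q=1}^k \frac{1}{(\mu_q - \lambda)^2}~.
\]
The inner sum is the usual cost of comparing the $k$ best arms with a threshold $\lambda$; see \cite{LGC16}. One has $H_2 \leq H_\flat \leq 4H_1$, the second inequality coming from $\lambda = \mu_1 - \Delta/2$. Isolating the best arm may take many successive thresholds, yet only the most expensive one matters.

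\begin{proposition}[Thresholds]
\label{prop:threshold}
For all distributions over $[0,1]$, one has $H \leq 10 \, H_\flat$.
\end{proposition}

\begin{proof}
Let $P$ be an optimal blurring. By Lemma~\ref{lm:D}(b), its rows have variance at most $v = V/2$. Suppose that $20 \, v H_\flat < 1$. Write $P_i[k] = P_{i,1} + \ldots + P_{i,k}$, let $N(k)$ be the number of rows with $P_i[k] > 1/2$, and put
\[
u(k) = \sum_{i : P_i[k] \leq 1/2} P_i[k]~, \qquad
u'(k) = \sum_{i : P_i[k] > 1/2} \bigl( 1 - P_i[k] \bigr)~.
\]
Summing the first $k$ columns shows that $u(k) - u'(k) = k - N(k)$, which is an integer.

Say that $k$ is \emph{balanced} if $u(k) = u'(k) \leq 4vH_\flat$. The index $K$ is balanced. We show below that if $k \geq 2$ is balanced, then so is some $k'$ with $1 \leq k' < k$. It follows that $1$ is balanced, so that $N(1) = 1$, which is impossible for a blurring.

\medskip
Let $\lambda$ attain the minimum associated with $k$ in $H_\flat$, and let $k'$ be the number of types with mean above $\lambda$. For each row, set
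\[
a_i = P_i[k']~, \qquad b_i = P_i[k] - P_i[k']~, \qquad w_i = \sum_{q \leq k} \frac{P_{i,q}}{(\mu_q-\lambda)^2}~,
\]
so that $\sum_i w_i \leq H_\flat$.

Let $A \subseteq \{1,\ldots,k\}$ and $A'$ be sets of types lying on opposite sides of $\lambda$, with $P_i(A) > 0$. Let $\bar\mu$ be the conditional mean of $\mu_q$ given $A$ under $P_i$. Writing a variance as half the expected squared difference of two independent copies, we get $v \geq P_i(A) \, P_i(A') \, (\bar\mu - \lambda)^2$. Jensen's inequality gives $(\bar\mu-\lambda)^{-2} \leq w_i/P_i(A)$. Thus $P_i(A)^2 \, P_i(A') \leq v w_i$, and in particular
\[
a_i^2 (1-a_i) \leq v w_i \qquad \mbox{and} \qquad b_i^2 \, a_i \leq v w_i~.
\]

If $a_i > 1/2$, then $1 - a_i \leq 4 v w_i$. Therefore $u'(k') \leq 4vH_\flat < 1$.

The rows with $a_i + b_i \leq 1/2$ contribute at most $u(k)$ to $u(k')$. Each other row contributing to $u(k')$ has $b_i \geq 1/4$ or $1/4 < a_i \leq 1/2$, and in both cases $a_i \leq 16 \, v w_i$. Therefore $u(k') \leq u(k) + 16 \, vH_\flat < 1$.

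The integer $u(k') - u'(k')$ thus lies in $(-1,1)$. It vanishes, and $k'$ is balanced. \qed
\end{proof}

\subsection{Bernoulli distributions}

For parameters $x,y \in [a,1-a]$, the Kullback--Leibler divergence lies between $2(x-y)^2$ and $(x-y)^2/\bigl(a(1-a)\bigr)$. We use these bounds freely.

\begin{corollary}[Densely spaced parameters]
\label{cor:dense}
Fix $a \in (0,1/2)$ and consider a sequence of Bernoulli sets with parameters in $[a,1-a]$ such that $L\Delta^2 \to \infty$. Then $1/\Gamma \leq (1+o(1)) \, L$. Assume in addition that there are ranks $2 \leq k \leq k'$, depending on the set, with
\[
\sum_{q=k}^{k'} \frac{1}{\KL(\nu_q,\nu_1)} = (1-o(1)) \, L
\qquad \mbox{and} \qquad
\max_{k < q \leq k'} (\mu_{q-1} - \mu_q)^2 = o(1/L)~.
\]
Then $\Gamma L \to 1$.
\end{corollary}

The assumptions hold, for instance, when $\mu_1$ is fixed and the other parameters are equally spaced in a fixed closed interval below $\mu_1$.

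\begin{proof}
Let $u_q$ be the natural parameter of $\nu_q$, let $\psi(u) = \ln(1+e^u)$, and let $x$ be the Bernoulli distribution with natural parameter $\theta u_1 + (1-\theta) u_q$. Then
\begin{align*}
\theta \, d_q(\theta) &= \theta \psi(u_1) + (1-\theta) \psi(u_q) - \psi \bigl( \theta u_1 + (1-\theta) u_q \bigr) \\
&= \theta \, \KL(\nu_q,\nu_1) - \KL(\nu_q,x)~.
\end{align*}
On the relevant interval, $a(1-a) \leq \psi'' \leq 1/4$. With $\kappa = 1/\bigl(4a(1-a)\bigr)$, Taylor's formula thus gives $\KL(\nu_q,x) \leq \kappa \theta^2 \, \KL(\nu_q,\nu_1)$, that is, $d_q(\theta) \geq (1-\kappa\theta) \, \KL(\nu_q,\nu_1)$.

We apply Proposition~\ref{prop:renyi} with $\theta = 1/(L\Delta^2)$. Since $2B \geq \Delta^2$, it gives $H \leq (1+o(1))L$. Under the additional assumption, Proposition~\ref{prop:chain} with the chain $k,\ldots,k'$ gives $H \geq (1-o(1))L$. Finally, $|1/\Gamma - H| \leq 4/\Delta^2 = o(L)$. \qed
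\end{proof}

We now show that neither $H_1$ nor $H_2$ describes $\Gamma$. Let $K = 4^m$ and $\mu_1 = 1/2$. For $j \in \{1,\ldots,m\}$, define a Bernoulli set by
\[
\Delta_q = \frac14 \sqrt{\frac{q}{K}} \quad \mbox{if } 2 \leq q \leq 4^j~,
\qquad
\Delta_q = \frac{2^g}{4\sqrt{K}} \quad \mbox{if } 4^{g-1} < q \leq 4^g \mbox{ and } g > j~.
\]
The gaps of these $m$ sets agree, rank by rank, within a factor of $2$.

\begin{corollary}[Between $H_2$ and $H_1$]
\label{cor:between}
For these sets, up to universal constants,
\[
H_2 \asymp K~, \qquad H_1 \asymp Km~, \qquad 1/\Gamma \asymp Kj~.
\]
\end{corollary}

\begin{proof}
The first two estimates are immediate. We bound $H_\flat$ next. For $k \leq 4^j$, the threshold $\mu_1 - \Delta/2$ gives a sum $O(Kj)$. For $4^{g-1} < k \leq 4^g$ with $g > j$, the threshold $\mu_1 - 3\Delta_k/4$ is at distance at least $\Delta_k/4$ from $\mu_1,\ldots,\mu_k$, which gives a sum at most $256K$. By Proposition~\ref{prop:threshold}, $H = O(Kj)$.

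Conversely, take the chain $j+1,\ldots,4^j$ in Proposition~\ref{prop:chain}. Since $\sum_{q=j+1}^{4^j} 1/q \geq j \ln 2$, we have $1/\Lambda = O\bigl(1/(Kj)\bigr)$. Consecutive parameters in the chain differ by at most $1/(8\sqrt{Kj})$. Hence $V = O\bigl(1/(Kj)\bigr)$, and Theorem~\ref{th:main} concludes the proof. \qed
\end{proof}

The lower bound of \cite{ABM10} is thus loose by a factor of order $\ln K$ in the exponent for $j=m$, and the upper bound in terms of $H_1$ is loose by the same factor for $j=1$. No complexity that changes by a bounded factor when each gap does can give the order of $1/\Gamma$.

\subsection{Repeated distributions}

Let $\rho_0,\ldots,\rho_m$ be distinct distributions with the same finite support, $\rho_0$ having the strictly largest mean. Fix positive integers $\alpha_1,\ldots,\alpha_m$. We consider the set formed by one copy of $\rho_0$ and $\alpha_g N$ copies of each $\rho_g$, $g \geq 1$.

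A \emph{flow} is a family of numbers $F(g,h) \geq 0$, for $g \geq 1$, $h \geq 0$ and $h \ne g$, such that $\sum_g F(g,0) = 1$. It is \emph{admissible} if all the net outflows
\[
z_g = \sum_{h \geq 0, \, h \ne g} F(g,h) - \sum_{h \geq 1, \, h \ne g} F(h,g)~, \qquad g = 1,\ldots,m~,
\]
are integers.

\begin{theorem}[Sharp constant for repeated distributions]
\label{th:flow}
As $N \to \infty$,
\[
N \, \Gamma \ \longrightarrow \ v^* = \min_{F \ \mathrm{admissible}} \ \max_{g \geq 1} \ \frac{1}{\alpha_g} \sum_{h \ne g} F(g,h) \, \KL(\rho_g,\rho_h)~.
\]
If $m \geq 2$, then $\Gamma L$ tends to a limit strictly larger than $1$.
\end{theorem}

\begin{proof}
The minimum is attained because the divergences are positive. As $B$ does not depend on $N$, Theorem~\ref{th:main} reduces the first claim to $NV \to v^*$. We merge the columns of equal distributions, which does not change dispersions. Blurrings then correspond to row-stochastic matrices with column sums $1, \alpha_1 N, \ldots, \alpha_m N$ and entries at most $1/2$ in column $0$.

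Given an admissible flow and $N$ large, take $\alpha_g N + z_g$ rows for each class $g \geq 1$. Each puts mass $F(g,h)/(\alpha_g N + z_g)$ on every $h \ne g$ and the rest on $g$. Since $\sum_g z_g = 1$, this is a blurring. Lemma~\ref{lm:D}(a) with $x = \rho_g$ yields $\limsup NV \leq v^*$.

Conversely, consider an optimal blurring. We have just seen that $V = O(1/N)$. By Lemma~\ref{lm:D}(d) applied to $\rho_0,\ldots,\rho_m$, each row $p$ puts mass $1 - O(1/N)$ on one class $g$, and $g \ne 0$. The log-likelihood ratios being bounded, a Taylor expansion gives
\begin{equation}
\label{eq:taylor}
D(p) = \sum_{h \ne g} p_h \, \KL(\rho_g,\rho_h) + O(N^{-2})~.
\end{equation}
Let $n_g$ be the number of rows of class $g$, and let $F(g,h) = O(1)$ be the total mass that they put on $h$. The column sums show that $F$ is a flow with $z_g = n_g - \alpha_g N$. It is therefore admissible, and $n_g = \alpha_g N + O(1)$. Summing~(\ref{eq:taylor}) over the rows of each class gives $v^* \leq NV + o(1)$.

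For the last claim, note that a flow of cost $v$ has $F(g,0) \leq v \, \alpha_g/\KL(\rho_g,\rho_0)$ for all $g$. Summing gives $v \geq N/L$, a quantity independent of $N$. Equality forces all these inequalities to be tight and all other entries of $F$ to vanish. If $m \geq 2$, this means that $z_g = F(g,0) \in (0,1)$, so the flow is not admissible. \qed
\end{proof}

The last paragraph of the proof also shows that dropping the integrality constraint gives exactly $N/L$. The Lai--Robbins sum thus corresponds to the linear relaxation of the program.

\subsection{Beyond one-parameter families}

Fix $2d$ distinct points $y_1^{\pm},\ldots,y_d^{\pm}$ of $[0,1/4]$. For $z \in [-1,1]^d$, let $\rho_z$ put mass $(1 \pm z_l/2)/(4d)$ on $y_l^{\pm}$ and mass $1/2$ on $1$. Let $\nu_1$ put mass $1/(8d)$ on each $y_l^{\pm}$ and mass $3/4$ on $1$. We form a set from $\nu_1$ and $K-1$ distributions $\rho_z$. All gaps lie in $[1/8, \, 5/16]$ and $\KL(\rho_z,\nu_1) \leq \ln 3$, so that $H_1$, $H_2$ and $L$ are all of order $K$.

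\begin{corollary}[Dependence on the dimension]
\label{cor:grid}
If $z$ ranges over the grid $\{1/N,2/N,\ldots,1\}^d$, then $\Gamma \asymp K^{-\min\{1,\,2/d\}}$, with constants depending on $d$ only. Moreover, for every $K$ there are a dimension $d = O(\ln K)$ and a choice of $K-1$ points $z$ such that $\Gamma \geq 1/384$.
\end{corollary}

\begin{proof}
We first note that for any set, $V \geq b := \min_{q \ne q'} B_{q,q'}$. Indeed, suppose that all rows of a doubly stochastic matrix have dispersion less than $b$. By Lemma~\ref{lm:D}(d), each row has an entry larger than $1/2$. These $K$ entries lie in distinct columns, so one of them is in column $1$, and the matrix is not a blurring.

The masses of $\rho_z$ at the points $y_l^\pm$ lie between $1/(8d)$ and $3/(8d)$. Bounding the Kullback--Leibler divergence by the chi-square divergence, and using $-\ln x \geq 1-x$, we get
\[
\KL(\rho_z,\rho_{z'}) \leq \frac{\|z-z'\|_2^2}{4d}
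\qquad \mbox{and} \qquad
-\ln \sum_y \sqrt{\rho_z(y) \, \rho_{z'}(y)} \geq \frac{\|z-z'\|_2^2}{96 \, d}~.
\]
In addition, $B \geq \Delta^2/2 \geq 1/128$.

For the grid, $K = N^d + 1$ and $V \geq \max\{b, \, 2B/K\}$. Proposition~\ref{prop:chain}, applied to a path visiting the grid by steps between neighbors, gives $V \leq (\ln 3)/(K-1) + 1/(4dN^2)$. These two bounds are of the announced order.

For the second claim, the Gilbert--Varshamov bound provides $K-1$ points of $\{-1,1\}^d$ with $d = O(\ln K)$ and pairwise Hamming distances at least $d/4$. Then $b \geq 1/128$. Theorem~\ref{th:main} concludes the proof in both cases. \qed
\end{proof}

\section{Conclusions}

For a given set with a unique best element, the complexity~(\ref{eq:H}) gives the optimal exponent of the simple regret within universal constants, and to first order when $HB \to \infty$. Since forecasters come this close to Theorem~\ref{th:lower}, no lower bound in the formulation of \cite{BMS11} can improve on it by more than a two-armed term in $1/\Gamma$.

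Three limitations should be kept in mind.
\begin{itemize}
\item When $HB$ is bounded, as it is for a bounded number of arms, $\Gamma$ is determined only up to a constant factor.
\item The lower bound holds for all $n$, but the upper bound carries the factor $K^{K/\eta}$. It describes large values of $n$ and says little about moderate ones.
\item The forecasters, including those of Corollary~\ref{cor:consistent}, depend on the set. We do not claim that one forecaster attains these exponents on all sets at once; see \cite{CL16,Deg23} for obstructions to such adaptation.
\end{itemize}

\appendix
\section{Proof of Lemma~\ref{lm:D}}

Concavity is H\"older's inequality. The function $D$ is the increasing limit of the continuous functions $-\ln \int M_\eta(p)$ as $\eta$ decreases to $0$. It is thus lower semicontinuous, and the minimum in~(\ref{eq:H}) is attained.

\medskip
(a) If $D(p) < \infty$, let $x_p$ have density $e^{D(p)} \prod_q f_q^{\,p_q}$. For all $x$,
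\[
\sum_q p_q \, \KL(x,\nu_q) = \KL(x,x_p) + D(p)~,
\]
which is minimal at $x = x_p$. If $D(p) = \infty$, no $x$ is absolutely continuous with respect to all the $\nu_q$ with $p_q > 0$, and both sides in (a) are infinite.

\medskip
(b) By Pinsker's inequality, $\KL(x,\nu_q) \geq 2(\bar x - \mu_q)^2$, where $\bar x$ is the mean of $x$. We average over $q$, minimize over $\bar x$ and use (a). The bound on $B$ is the case $p = (\delta_1+\delta_q)/2$.

\medskip
(c) Let $t = \min\{p_1,1-p_1\}$, which we may assume positive. Coordinatewise,
\[
p \ \geq \ \sum_{q \geq 2} \frac{2t \, p_q}{1-p_1} \cdot \frac{\delta_1+\delta_q}{2}~,
\]
and the coefficients sum to $2t$. Concavity and $D \geq 0$ give $D(p) \geq 2tB$.

Every blurring has a row with $1/K \leq P_{i,1} \leq 1/2$, so that $V \geq 2B/K$. Now let $q$ satisfy $B_{1,q} = B$. Two rows equal to $(\delta_1+\delta_q)/2$, together with unit masses on the other types, form a blurring. Hence $V \leq B$.

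\medskip
(d) If $\max_q p_q \geq 1/2$, we repeat the argument of (c) with the heaviest type in the role of type $1$. Otherwise, represent the types by arcs of lengths $p_q$ on a circle of length $1$. Two antipodal points belong to different arcs. Drawing such a pair uniformly at random writes $p$ as a convex combination of vectors $(\delta_q+\delta_{q'})/2$ with $q \ne q'$. By concavity, $D(p) \geq b$. \qed

\end{document}
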